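# AN ADAPTIVE DEFLATION ALGORITHM FOR LARGE-RESIDUAL NONSMOOTH LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the residual of a nonsmooth least squares problem in $n$ variables does not vanish, the minimizer may lie on a kink. We give a deterministic algorithm that converges superlinearly at such points. Suppose that the initial level set is bounded, that the residual is a continuous selection of finitely many maps with locally Lipschitz second derivatives, and that an evaluation returns the first two derivatives of one active piece. Then each iteration uses at most $2n+2$ evaluations, and every accumulation point is a local minimizer. If the iterates converge to a point of quadratic growth, they converge R-quadratically. Convexity, Clarke regularity, linear independence and strict complementarity are not required. In this evaluation model, a factor of order $n$ in the cost is unavoidable, even for randomized algorithms. A second version treats locally Lipschitz residuals built from analytic functions, maxima, Euclidean norms and eigenvalues of symmetric matrices. It uses function values only, and if its iterates converge to a strict local minimizer, however degenerate, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ values. All rates are asymptotic and assume exact arithmetic.

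## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb R^n}F(x)=\tfrac12\|f(x)\|^2, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz and need not be differentiable.

Suppose first that $f$ is piecewise smooth, that $f(x^*)=0$, and that the pieces active at $x^*$ have injective Jacobians there. If $J$ is the Jacobian of any piece active at a nearby point $x$, then

$$
x-J^+f(x)-x^*=-J^+\big(f(x)+J(x^*-x)\big)=O(\|x-x^*\|^2). \tag{1.2}
$$

One evaluation per step therefore gives quadratic convergence, as in the piecewise Newton method of Kojima and Shindo [12].

With a nonzero residual, a single piece no longer determines the solution. For instance, $f(x)=(x-b,\,1+|x|)$ has its minimizer on the kink $x=0$ for every $b\in[-1,1]$. Sun, Sampaio and Yuan [21] approached large residuals by adding a second-order term to the trust region model of Qi [18]. Sheng, Yuan, Cui, Duan and Wang [20] combined that model with the point-based approximations of Chen and Qi [7] and the vanishing radius of Fan and Yuan [9]. Their superlinear convergence theorem assumes that the approximating objective has a continuous, positive definite Hessian at the limit. It leaves open whether a minimizer on a kink of $F$ itself can be computed superlinearly.

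Fast black-box methods are known under additional structure. The $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [16] treats convex functions, and its rate counts serious steps. Lewis and Wylie [13] obtain multistep quadratic convergence for nondegenerate maxima of smooth functions, starting from one point in each piece. Gebken and Ulbrich [11] use maxima of higher-order Taylor models for lower-$C^2$ functions. They obtain superlinear convergence of serious steps, and of all steps for certain finite maxima. Charisopoulos and Davis [6] require sharp growth and a known optimal value. Davis and Jiang [8] obtain a nearly linear rate under quadratic growth and regularity conditions along an active manifold.

Large-residual problems need not have any of these structures, because a negative residual turns a convex kink into a concave one. Consider

$$
f(x)=\Big(1+\max\{|x_1|,x_2^2\},\ \ \tfrac14|x_1-2x_2^2|-1\Big).
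$$

Near the origin, $F(x)\ge F(0)+\|x\|^2/8$. The three kinks $x_1=\pm x_2^2$ and $x_1=2x_2^2$ are mutually tangent there, and the last is concave. Thus $F$ is not lower-$C^2$ on any neighborhood of its minimizer.

Our purpose is to show that such structure is unnecessary, and to determine the cost of a nonzero residual. In the first two results below, the initial level set is bounded and the iterates are assumed to converge to $x^*$.

* If $f$ is piecewise smooth and $F$ grows quadratically at $x^*$, accuracy $\varepsilon$ costs at most $(2n+2)\log_2\ln(1/\varepsilon)+O(1)$ second-order evaluations (Theorem 4.1). Only the additive term depends on the number and arrangement of the pieces. A randomized variant replaces these evaluations by $O(n^3)$ function values per iteration (Corollary 4.1).
* If $F$ satisfies a monic polynomial equation with analytic coefficients and $x^*$ is a strict local minimizer, then $O(\log\log(1/\varepsilon))$ function values suffice, with a constant depending on the problem (Theorem 5.1).
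* On piecewise smooth problems with quadratic growth, no algorithm that sees one piece per evaluation can guarantee an R-order above $3^{1/n}$ per evaluation (Theorem 6.1). This holds with well-conditioned Jacobians and an arbitrarily small nonzero residual.

In comparison with (1.2), a nonzero residual therefore multiplies the asymptotic cost by $\Theta(n)$ in this evaluation model.

The method collects equations that $x^*$ must satisfy. Each evaluation is placed so that minimality forces it to supply a new equation, and there is no need to find all active pieces. Several ingredients are borrowed. Equating models of different pieces appears in [13], and building a linear system one evaluation at a time appears in [6]. Adding derivatives to a singular system is the idea of deflation [14]. We also use a second-order correction [10], a watchdog test [5], a covering step [2] and shrinking radii [9, 11]. Implicit polynomial models of graphs appear in [15].

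Section 2 describes the two classes of residuals. Section 3 states the algorithm and proves global convergence. Sections 4 and 5 prove superlinear convergence for the two classes. Section 6 gives the lower bound, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $C^+$ for the pseudoinverse of $C$.

## 2. Preliminary

**Definition 2.1.** The map $f$ is *piecewise smooth* if it is continuous and there are finitely many maps $f^i:\mathbb R^n\to\mathbb R^m$, with locally Lipschitz second derivatives, such that at every $y$ we have $f(y)=f^i(y)$ for some $i$. Such a piece is *active* at $y$. An *evaluation* at $y$ returns $f(y)$ and the first and second derivatives at $y$ of one arbitrary active piece.

A piecewise smooth map is locally Lipschitz [19]. Put $F_i=\frac12\|f^i\|^2$. An evaluation provides the Taylor polynomial of $F_i$ at $y$,

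$$
P_y(y+d)=\tfrac12\|f(y)+Jd\|^2+\tfrac12d^TSd, \tag{2.1}
$$

where $J=(f^i)'(y)$ and $S=\sum_l f_l(y)\nabla^2f^i_l(y)$. This is the model of [20, 21] with the exact second-order term of one piece.

**Proposition 2.1.** *Consider sequences $r\to0$ and $y=x^*+O(r)$, and suppose that the models $P=P_y$ all come from the same piece $i$. Then, with $g=\nabla F_i(x^*)$,*

$$
\begin{aligned}
P(y)&=F(y)+O(r^3), & P(x^*)&=F(x^*)+O(r^3),\\
\nabla P(x^*)&=g+O(r^2), & \nabla^2P&=O(1).
\end{aligned} \tag{2.2}
$$

*Proof.* We have $P(y)=F(y)$, and continuity gives $F_i(x^*)=F(x^*)$. The rest follows from Taylor's theorem. ∎

The second class includes functions that are not piecewise smooth.

**Definition 2.2.** A continuous real function $\varphi$ is *algebroid at $x^*$* if, near $x^*$,

$$
\varphi^p+\alpha_1\varphi^{p-1}+\dots+\alpha_p=0
$$

for some $p\ge1$ and real analytic functions $\alpha_1,\dots,\alpha_p$.

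The ring $\mathcal O$ of analytic germs at $x^*$ has unique factorization. After removing repeated factors, we may thus assume that the discriminant of this polynomial is not identically zero.

**Proposition 2.2.** *(i) Algebroid functions are closed under sums, products, absolute values, finite maxima and minima, Euclidean norms, ordered eigenvalues of symmetric matrices, and substitution into analytic functions.*

*(ii) If $F$ is algebroid at a strict local minimizer $x^*$, there are $\gamma,q>0$ such that*

$$
F(y)\ge F(x^*)+\gamma\|y-x^*\|^q\quad\text{for all }y\text{ near }x^*. \tag{2.3}
$$

*Proof.* (i) The continuous germs integral over $\mathcal O$ form a ring. By transitivity of integral dependence, this ring contains every continuous root of a monic polynomial with coefficients in it. This covers all operations but the last. For the last, Weierstrass division by the defining polynomials of $\varphi_1,\dots,\varphi_l$ writes an analytic function of them as a polynomial in them over $\mathcal O$.

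(ii) Let $Q(y,s)$ be a defining polynomial with discriminant $\delta\not\equiv0$. Over $\{\delta\ne0\}$, the graph of $F$ is open and closed in $\{Q=0,\ \delta\ne0\}$. The whole graph is the closure of this union of connected components, so it is semianalytic [3]. The Łojasiewicz inequality [3] states that continuous subanalytic functions $\varphi,\psi$ on a compact ball with $\varphi^{-1}(0)\subset\psi^{-1}(0)$ satisfy $|\varphi|\ge\gamma|\psi|^q$. Apply it to $F-F(x^*)$ and $\|\cdot-x^*\|$. ∎

## 3. New algorithm and global convergence

We first describe how a trial point is computed from a center $x$ and a radius $r$. The procedure maintains a column $c$ of quadratic polynomials and a column $a$ of affine functions. Both should nearly vanish at the minimizer. Whenever they change, we recompute

$$
C=c'(x),\quad T=\ker C,\quad \Pi=I-C^+C,\quad \bar x=x-C^+c(x),\quad A=a'.
$$

If $c$ is empty, then $T=\mathbb R^n$ and all terms containing $C^+$ are omitted. If $a$ is empty, it is treated as the zero function.

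**Procedure 1. Deflation step with input $(x,r)$**

**Step 0.** Evaluate at $x$ and put $P_0=P_x$. Let $c$ and $a$ be empty. Make $2n-1$ passes through Steps 1–3, stopping earlier if $T=\{0\}$. Then go to Step 4.

**Step 1.** If $\|\Pi\nabla P_0(x)\|>\sqrt r$, put $u=-\Pi\nabla P_0(x)/\|\Pi\nabla P_0(x)\|$. Otherwise let $u$ minimize $\|Au\|$ over the unit vectors of $T$.

**Step 2.** Put $w=\bar x+ru$ and $y=w-C^+c(w)$. Evaluate at $y$ and put $P=P_y$.

**Step 3.** If $\|\Pi\nabla(P-P_0)(x)\|>\sqrt r$, append $P-P_0$ to $c$. Otherwise put

$$
\lambda=(C^+)^T\nabla P(x),\qquad L=P-\lambda^Tc,
$$

and append the affine function $z\mapsto u^T\nabla L(z)$ to $a$.

**Step 4.** Return $\bar x+v$, where $v$ is the least-norm minimizer of $\|a(\bar x+v)\|$ over $v\in T$.

The test in Step 3 keeps the rows of $C$ independent. The procedure uses at most $2n$ evaluations, and its remaining work is linear algebra with matrices of order $O(n)$.

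**Definition 3.1.** A *local procedure* $D$ maps $(x,r)$ to a trial point using a bounded number of evaluations or function values. It is *accurate at $x^*$* if there are $\eta\in(0,\frac12]$ and $M>0$ such that

$$
0<r\le\eta,\quad\|x-x^*\|\le\eta r\quad\Longrightarrow\quad\|D(x,r)-x^*\|\le Mr^2. \tag{3.1}
$$

**Remark 3.1.** If (3.1) fails for all $\eta$ and $M$, there is a sequence of inputs with

$$
r\to0,\qquad x=x^*+o(r) \tag{3.2}
$$

and $\|D(x,r)-x^*\|/r^2\to\infty$. To prove accuracy, it thus suffices to show that every sequence (3.2) has a subsequence on which the error is $O(r^2)$.

Since the distance to the minimizer is unknown, the outer algorithm adjusts the radius by restarts. Put

$$
\rho_j=2^{-2^j}/j,\qquad j\ge1.
$$

Then $\rho_{j+1}\le\rho_j/2$, $\rho_{j+1}/\rho_j\to0$ and $\rho_j^2/\rho_{j+1}\to0$. Let $\mathcal D$ be a finite or countable family of local procedures. In Section 4 it consists of Procedure 1 alone. Fix a list in which every pair $(D,j)$ with $D\in\mathcal D$ and $j\ge1$ occurs infinitely often.

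**Algorithm 1. Adaptive Deflation Algorithm**

**Step 0.** Choose $x_0\in\mathbb R^n$ and $\overline\Delta>0$. Put $z_0=x_0$ and $k=0$, and take the first pair $(D,j)$ of the list.

**Step 1.** Put $\Delta_k=\rho_j$ and $\hat z=D(z_k,\Delta_k)$.

**Step 2.** Let $w_k$ be a point of $B(x_k,\overline\Delta)$ farthest from $\{x_0,w_0,\dots,w_{k-1}\}$. Let $x_{k+1}$ have the smallest value of $F$ among $x_k$, $\hat z$ and $w_k$.

**Step 3.** If

$$
\|\hat z-z_k\|\le\Delta_k\quad\text{and}\quad F(\hat z)\le F(x_{k+1})+\Delta_k, \tag{3.3}
$$

put $z_{k+1}=\hat z$ and increase $j$ by one. Otherwise *restart*: put $z_{k+1}=x_{k+1}$ and take the next pair $(D,j)$ of the list.

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark 3.2.** With Procedure 1, an iteration uses at most $2n+2$ evaluations. The point $w_k$ is a covering step in the sense of [2]. It is only a safeguard, and it is slow in high dimension. A trial point from another method, such as that of [20], may be added to the candidates in Step 2 without affecting the convergence proofs.

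**Assumption A.** The map $f$ is locally Lipschitz, and $\Omega=\{x:F(x)\le F(x_0)\}$ is bounded.

**Theorem 3.1.** *Under Assumption A, the sequence $\{x_k\}$ is bounded, and every accumulation point $x^*$ minimizes $F$ on $B(x^*,\overline\Delta)$.*

*Proof.* The values $F(x_k)$ do not increase, so $x_k\in\Omega$ and $F(x_k)\to F(x^*)$. Let $\sigma_k$ be the distance from $w_k$ to $\{x_0,w_0,\dots,w_{k-1}\}$. Since $\{w_k\}$ is bounded, $\sigma_k\to0$. Every point of $B(x_k,\overline\Delta)$ lies within $\sigma_k$ of a point where $F\ge F(x_k)$. If $\|y-x^*\|<\overline\Delta$, this applies to $y$ for infinitely many $k$, and hence $F(y)\ge F(x^*)$. Continuity extends the inequality to the closed ball. ∎

In particular, $\{x_k\}$ converges if the local minimizers in $\Omega$ have distinct values. It also converges if the global minimizer is unique and $\overline\Delta\ge\operatorname{diam}\Omega$.

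## 4. Superlinear convergence

**Assumption B.** The map $f$ is piecewise smooth, and (2.3) holds at $x^*$ with $q=2$.

The following lemma is the main step.

**Lemma 4.1.** *Under Assumption B, Procedure 1 is accurate at $x^*$, whichever active pieces the evaluations return.*

*Proof.* Take a sequence of executions satisfying (3.2). Pass to a subsequence on which the number of passes, the outcomes of all tests and the pieces returned are fixed, and on which the vector $u$ of each pass converges. Let $g_0$ be the vector associated with $P_0$ in (2.2).

We show by induction on the passes that, after taking further subsequences,

$$
c(x^*)=O(r^3),\qquad c'(x^*)=C_*+O(r^2),\qquad c''=O(1), \tag{4.1}
$$

$$
a(x^*)=O(r^2),\qquad A\to A_*, \tag{4.2}
$$

where $C_*$ is a fixed matrix with independent rows. Both statements are trivial at the start. Let $\Pi_*$ be the orthogonal projector onto $T_*=\ker C_*$, and put $N_*=T_*\cap\ker A_*$.

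*The evaluation point.* Assume (4.1) and (4.2) at the beginning of a pass. Then

$$
C=C_*+O(r),\qquad C^+=C_*^++O(r),\qquad \Pi=\Pi_*+O(r),\qquad c(x)=o(r).
$$

Hence $w=x^*+ru+o(r)$. Since $c(x)+C(w-x)=0$, we have $c(w)=O(r^2)$, and so $y-w=O(r^2)$. Since also $c(w)+C(y-w)=0$ and $c'=C+O(r)$ between $w$ and $y$, we obtain

$$
y=x^*+ru+o(r),\qquad c(y)=O(r^3). \tag{4.3}
$$

The new model $P$ therefore satisfies (2.2) with a fixed vector $g$. It follows that

$$
\Pi\nabla P_0(x)=\Pi_*g_0+O(r),\qquad \Pi\nabla(P-P_0)(x)=\Pi_*(g-g_0)+O(r).
$$

For small $r$, the inequality in Step 1 thus holds exactly when $\Pi_*g_0\ne0$. The inequality in Step 3 holds exactly when $\Pi_*(g-g_0)\ne0$. Let $u_*\in T_*$ be the limit of $u$.

*Case 1: $\Pi_*(g-g_0)\ne0$.* The procedure appends $P-P_0$ to $c$. By (2.2), statement (4.1) is preserved with the new row $(g-g_0)^T$, which is independent of the rows of $C_*$. The dimension of $T_*$ falls by one.

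*Case 2: $\Pi_*g=\Pi_*g_0$.* We claim that this vector is zero. Otherwise Step 1 gives $u_*=-\Pi_*g_0/\|\Pi_*g_0\|$, and (2.2) and (4.3) yield

$$
F(y)-F(x^*)=r\,g^Tu_*+o(r)=-r\|\Pi_*g_0\|+o(r)<0.
$$

This contradicts the minimality of $x^*$.

Consequently $u$ was chosen by the second rule of Step 1, and $g=C_*^T\lambda_*$ with $\lambda_*=(C_*^+)^Tg$. Moreover $\lambda=\lambda_*+O(r)$, and

$$
\nabla L(x^*)=C_*^T(\lambda_*-\lambda)+O(r^2).
$$

Since $C_*u=(C_*-C)u=O(r)$, we get

$$
\nabla L(x^*)=O(r),\qquad u^T\nabla L(x^*)=O(r^2). \tag{4.4}
$$

The new row $u^T\nabla^2L$ of $A$ is bounded, so (4.2) is preserved along a subsequence.

We now compute $L(y)-L(x^*)$ in two ways. By (2.2), (4.1), (4.3) and quadratic growth,

$$
L(y)-L(x^*)=F(y)-F(x^*)+O(r^3)\ge\gamma r^2+o(r^2).
$$

By (4.3) and (4.4), expansion of the quadratic $L$ at $x^*$ gives

$$
L(y)-L(x^*)=\tfrac12r^2\,u^T\nabla^2L\,u+o(r^2).
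$$

Thus the limit of the new row takes a value of at least $2\gamma$ on $u_*$.

Suppose that $N_*$ contained a unit vector $\xi$ before this pass. With the matrix $A$ used in Step 1,

$$
\|Au\|\le\|A\Pi\xi\|/\|\Pi\xi\|\to0,
$$

so $u_*\in N_*$. The new row removes $u_*$ from $N_*$, and $\dim N_*$ falls.

*Counting the passes.* Neither $\dim T_*$ nor $\dim N_*$ ever increases. Their sum starts at $2n$ and falls in each pass that begins with $N_*\ne\{0\}$. It is at least $2$ whenever $N_*\ne\{0\}$. Hence $N_*=\{0\}$ after $2n-1$ passes. The same is true if the loop stops with $T=\{0\}$. In Step 4 there is therefore a constant $\mu>0$ such that $\|A\xi\|\ge\mu\|\xi\|$ for all $\xi\in T$ and all small $r$.

*The output.* Put $v^*=\Pi(x^*-x)\in T$. By (4.1),

$$
x^*-\bar x-v^*=C^+\big(c(x)+C(x^*-x)\big)=O(r^2).
$$

By (4.2), $a(\bar x+v^*)=O(r^2)$. The minimality of $v$ gives $a(\bar x+v)=O(r^2)$ as well. Therefore $A(v-v^*)=O(r^2)$, so $v-v^*=O(r^2)$ and $\bar x+v=x^*+O(r^2)$. Remark 3.1 completes the proof. ∎

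Next we show that the restarts find a suitable radius.

**Lemma 4.2.** *Let Assumption A hold and $x_k\to x^*$. Suppose that (2.3) holds for some $q$, and that some $D\in\mathcal D$ is accurate at $x^*$. Then Algorithm 1 restarts only finitely often, $\Delta_k\to0$, and there is $\sigma>0$ such that*

$$
\|x_k-x^*\|\le\exp(-\sigma2^k)\quad\text{for all large }k. \tag{4.5}
$$

*Proof.* Let $\kappa$ be a Lipschitz constant of $F$ on $B(x^*,1)$, and take $\eta,M$ from (3.1). Choose $j_*$ so that

$$
\rho_j\le\eta,\qquad M\rho_j^2\le\eta\rho_{j+1},\qquad \kappa\rho_{j+1}\le\rho_j\qquad(j\ge j_*).
$$

Suppose there are infinitely many restarts. Since $x_k\to x^*$, one of them selects $(D,j_*)$ at a point within $\eta\rho_{j_*}$ of $x^*$.

Whenever $D$ is used with $j\ge j_*$ and $\|z_k-x^*\|\le\eta\rho_j$, property (3.1) gives $\|\hat z-x^*\|\le\eta\rho_{j+1}$. Hence $\|\hat z-z_k\|\le\rho_j$ and

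$$
F(\hat z)\le F(x^*)+\kappa\rho_{j+1}\le F(x_{k+1})+\rho_j.
$$

So (3.3) holds, and the same hypothesis is satisfied at the next iteration. No further restart occurs, which is a contradiction.

After the last restart, $\Delta_k\le2^{-2^{k-k_0}}$ for some $k_0$, and $\Delta_{k+1}\le\Delta_k/2$. By (3.3), $z_k$ converges to a point $\bar z$, with $\|z_k-\bar z\|\le2\Delta_k$. Also

$$
F(x_{k+1})\le F(z_{k+1})\le F(x_{k+1})+\Delta_k,
$$

so $F(\bar z)=F(x^*)$. For large $k$ we conclude that

$$
\gamma\|x_k-x^*\|^q\le F(x_k)-F(x^*)\le F(z_k)-F(\bar z)=O(\Delta_k).
$$

This gives (4.5). ∎

**Theorem 4.1.** *Let Assumption A hold, and let Algorithm 1 use Procedure 1. Suppose that $x_k$ converges to a point $x^*$ satisfying Assumption B. Then $\Delta_k\to0$ and the R-quadratic estimate (4.5) holds. As $\varepsilon\to0$, the accuracy $\|x_k-x^*\|\le\varepsilon$ is reached after at most*

$$
(2n+2)\log_2\ln(1/\varepsilon)+O(1)
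$$

*evaluations. The additive term depends on the problem and the run, but not on $\varepsilon$.*

*Proof.* Combine Lemmas 4.1 and 4.2 with Remark 3.2. ∎

Derivatives can be avoided by randomization. To form a model at $y$ with radius $r\le1$, draw $\tilde y$ uniformly from $B(y,r^4)$. Let $P$ be the quadratic that interpolates $F$ at the $(n+1)(n+2)/2$ points $\tilde y+r^5\alpha$, where $\alpha$ ranges over the multi-indices with $|\alpha|\le2$.

**Corollary 4.1.** *Let $f$ be piecewise smooth, let Assumption A hold, and use these models in Procedure 1. Each iteration then needs $O(n^3)$ values of $F$. With probability one, if $x_k$ converges to a point $x^*$ of quadratic growth, then (4.5) holds.*

*Proof.* Consider points $y$ within distance one of $\Omega$. The constants below are uniform in such $y$.

For a pair of pieces, let $Q$ be the Taylor quadratic of $F_i-F_l$ at $y$, and let $\omega$ be the maximum of $|Q|$ on $B(y,3r^4)$. On this ball, $F_i-F_l=Q+O(r^{12})$ and $\nabla Q=O(\omega/r^4)$.

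If $\omega\le r^{11}$, then $F_i-F_l=O(r^{11})$ there. If $\omega>r^{11}$, a zero of $F_i-F_l$ in $B(\tilde y,2r^5)$ forces $|Q(\tilde y)|=O(r\omega)$. Call the model *faulty* if such a zero exists for some pair with $\omega>r^{11}$. The sublevel inequality for quadratics, $\Pr(|Q(\tilde y)|\le t\omega)=O(\sqrt t)$ [4], shows that a fault has probability $O(\sqrt r)$.

Suppose there is no fault, and let $i$ be active at $\tilde y$. The connected ball $B(\tilde y,2r^5)$ is covered by the finitely many closed sets $\{F=F_l\}$. Any two that meet the ball are linked by a chain of such sets intersecting within it. Hence $F=F_i+O(r^{11})$ on the ball. The value, gradient and Hessian of $P$ at $\tilde y$ then differ from those of $F_i$ by $O(r^{11})$, $O(r^6)$ and $O(r)$, respectively. This implies (2.2). Lemma 4.1 uses no other property of the models, so (3.1) holds uniformly over executions without a fault.

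Call the iterations between restarts a *stage*. Given the past, a stage that begins with index $j$ contains a fault with probability $O(\sum_{l\ge j}\sqrt{\rho_l})$. This is at most $1/2$ for all $j$ above a deterministic threshold. Almost surely, for every such $j$, infinitely many restarts would therefore produce arbitrarily late fault-free stages beginning with index $j$. The proof of Lemma 4.2 now applies, with $j_*$ chosen above the threshold. ∎

## 5. Superlinear convergence without quadratic growth

For algebroid $F$ we use function values only. The plan is to locate a smooth hypersurface through $x^*$, restrict $F$ to it, and repeat. The hypersurface comes from a polynomial equation fitted to the graph of $F$.

A *fit* is specified by integers $p,d\ge1$ and finitely many rational vectors $u_l$. Given $(x,r)$, it obtains the function values $s_l$ at $y_l=x+ru_l$. It returns $\hat Q(y,s)=s^p+\hat R(y,s)$, where $\hat R$ solves the linear least squares problem

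$$
\min_{R\in V}\ \sum_l\big(s_l^p+R(y_l,s_l)\big)^2+r^{2d}\|R\|^2. \tag{5.1}
$$

Here $V$ is the space of polynomials of degree less than $d$ in $y$ and less than $p$ in $s$, and $\|R\|$ is the norm of the coefficient vector.

An *elimination procedure* in dimension zero returns the only point. In dimension $n\ge1$ it has the following form.

**Procedure 2. Elimination step with input $(x,r)$**

**Step 1.** Perform one or two specified fits, obtaining $\hat Q$ and possibly $\hat Q_1$. Let $\hat h$ be a specified partial derivative, possibly of order zero, of a specified one of

$$
\operatorname{disc}_s\hat Q,\qquad \hat Q(\cdot,0),\qquad \hat Q(\cdot,0)-\hat Q_1(\cdot,0).
$$

**Step 2.** Take a specified coordinate, written as the first, so that $y=(y_1,y')$. Define $\hat\psi(y')$ by a specified number of iterations

$$
t\leftarrow t-\hat h(t,y')/\partial_1\hat h(x),
$$

starting from $t=x_1$. If the denominator vanishes, put $\hat\psi\equiv x_1$.

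**Step 3.** Apply a specified elimination procedure of dimension $n-1$, with input $(x',r)$, to the function $y'\mapsto F(\hat\psi(y'),y')$. If its output is $z'$, return $(\hat\psi(z'),z')$.

These procedures form a countable family $\mathcal E$ that does not depend on $F$. Each member uses a fixed number of function values.

Let $F$ be algebroid at $x^*$, and translate so that $x^*=0$. This only replaces the norm in (5.1) by an equivalent one. Call an open ball $U$ a *sector* if, for some integer $e\ge1$, the function $F(t^eu)$, defined for $u\in U$ and small $t>0$, extends analytically to a neighborhood of $\{0\}\times\overline U$. Denote the extension by $\Phi(t,u)$.

Every nonempty open set contains a sector. Indeed, let $\delta\not\equiv0$ be the discriminant of a defining polynomial. Choose $u_0$ in the open set at which the lowest homogeneous part of $\delta$ is nonzero. Near $(0,u_0)$, the function $\delta(tu)$ is a power of $t$ times a unit. In this situation the Abhyankar–Jung theorem [17] says that the roots become holomorphic in $(t,u)$ after a substitution $t\mapsto t^e$. They are distinct for $t>0$, so the continuous function $F(t^eu)$ coincides with one of them.

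By analyticity, each sector has a monic irreducible polynomial $Q\in\mathcal O[s]$ with $Q(t^eu,\Phi(t,u))\equiv0$. We call it the polynomial of the sector.

**Lemma 5.1.** *Let $Q$ be the polynomial of a sector, and let $E\ge1$ be an integer. There is a fit, with parameters $p=\deg Q$ and $d$, having the following property. Along every sequence (3.2), if the function values have errors $O(r^d)$, then the coefficients of $\hat Q-Q$, as a polynomial in $s$, are $O(r^E)$ for $y=O(r)$.*

*Proof.* The polynomial $Q$ remains irreducible over the formal power series ring $\mathbb R[[y]]$. Indeed, a monic factorization is a solution of a system of analytic equations, and by Artin's theorem [1] such a system has a convergent solution if it has a formal one. By Gauss's lemma, $Q$ is also irreducible over the fraction field.

For $R\in\mathbb R[[y]][s]$ of degree less than $p$, let $v(R)$ be the order in $t$ of the formal series $R(t^eu,\Phi(t,u))$, whose coefficients are functions on $U$. If $R\ne0$, the resultant of $Q$ and $R$ is a nonzero element of $\mathbb R[[y]]$ in the ideal $(Q,R)$. It stays nonzero under $y=t^eu$. Hence $v(R)<\infty$.

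The sets $\{R:v(R)\ge eb\}$, for $b=1,2,\dots$, are therefore decreasing ideals with zero intersection in the complete semilocal ring $\mathbb R[[y]][s]/(Q)$. Chevalley's lemma [22, Ch. VIII, Thm. 13] says that such ideals are eventually contained in any given power of the Jacobson radical. The ring is a finite free module over $\mathbb R[[y]]$, so a power of its radical lies in the ideal generated by $y$. Thus there is $b$ such that

$$
v(R)\ge eb\quad\Longrightarrow\quad\text{all coefficients of }R\text{ vanish to order at least }E\text{ at }0. \tag{5.2}
$$

Put $d=b+E$. Choose a basis $R_1,\dots,R_K$ of $V$ adapted to the filtration by $v$, and write $v_i=v(R_i)$. Then, uniformly for $u\in U$,

$$
R_i(ru,F(ru))=r^{v_i/e}\big(\beta_i(u)+o(1)\big),
$$

and the functions $\beta_i$ with equal $v_i$ are linearly independent. This formula also shows that $\beta_i$ is locally homogeneous of degree $v_i/e$. Functions of different degrees lie in different eigenspaces of the operator $u\cdot\nabla$, so all the $\beta_i$ are independent. We may therefore choose rational $u_1,\dots,u_K\in U$ for which the matrix $(\beta_i(u_l))$ is invertible. This specifies the fit.

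Let $Q_d$ be obtained by truncating the Taylor series of the coefficients of $Q$ below degree $d$. The choice $R=Q_d-s^p$ gives the value $O(r^{2d})$ in (5.1). Consequently $\hat Q-Q_d=\sum_i\zeta_iR_i$ has bounded coefficients $\zeta_i$, and it is $O(r^d)$ at each point $(y_l,F(y_l))$. Since $y_l=r(u_l+o(1))$, we have

$$
\sum_i\zeta_i\,r^{v_i/e}\big(\beta_i(u_l)+o(1)\big)=O(r^d),\qquad l=1,\dots,K.
$$

Inverting the matrix gives $\zeta_i=O(r^{d-v_i/e})$.

If $v_i<eb$, then $\zeta_i=O(r^E)$. If $v_i\ge eb$, then $\zeta_i=O(1)$, and the coefficients of $R_i$ are $O(r^E)$ for $y=O(r)$ by (5.2). Finally, the coefficients of $Q_d-Q$ are $O(r^d)$ there. ∎

**Lemma 5.2.** *Let $F$ be Lipschitz near a strict local minimizer $x^*$ and algebroid at $x^*$. There are an elimination procedure and an integer $d$ with the following property. Along every sequence (3.2), if values at points $x^*+O(r)$ are supplied with errors $O(r^d)$, then the procedure requests only such points and returns $x^*+O(r^2)$.*

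*Proof.* We use induction on $n$, the case $n=0$ being trivial. Take $x^*=0$. We first find a nonconstant analytic function $h_0$ such that $h_0(0)=0$ or $\nabla h_0(0)=0$.

Suppose some sector has a polynomial $Q$ of degree at least two. Put $h_0=\operatorname{disc}_sQ$, which is not identically zero because $Q$ is irreducible. If $h_0(0)\ne0$, then $F(0)$ is a simple real root of $Q(0,\cdot)$. The implicit function theorem then gives a linear factor of $Q$, which is impossible. Thus $h_0(0)=0$.

Otherwise every sector has a polynomial of the form $Q=s-G(y)$. Take one such sector. Then $G(0)=F(0)$, and $G$ is nonconstant because the minimizer is strict.

* If $\nabla G(0)=0$, put $h_0=-G=Q(\cdot,0)$.
* If $\nabla G(0)\ne0$, take a second sector inside $\{u:\nabla G(0)^Tu<0\}$, with polynomial $Q_1=s-G_1$. Along its rays, $G<F(0)\le G_1$ near the origin. Put $h_0=G_1-G=Q(\cdot,0)-Q_1(\cdot,0)$. This function is nonzero and vanishes at the origin.

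Let $\nu$ be the order of $h_0-h_0(0)$ at the origin. In every case, some derivative $h=\partial^\alpha h_0$ with $|\alpha|=\nu-1$ satisfies $h(0)=0$ and $\nabla h(0)\ne0$. Say that $\partial_1h(0)\ne0$. Then $\{h=0\}$ is locally an analytic graph $y_1=\psi(y')$ through the origin.

The function $\tilde F(y')=F(\psi(y'),y')$ is Lipschitz and algebroid, and it has a strict local minimum at $0$. The induction hypothesis supplies a procedure and an exponent $d'$ for it. We may assume $d'\ge2$.

Apply Lemma 5.1 with $E=d'+\nu-1$ to the sector or sectors used above, and let $d$ be the largest exponent obtained. The fits give a polynomial $\hat h_0$ of bounded degree with $\hat h_0-h_0=O(r^E)$ for $y=O(r)$. Compare it with a Taylor polynomial of $h_0$, rescale by $r$, and use the equivalence of norms on polynomials of bounded degree. For $\hat h=\partial^\alpha\hat h_0$ this gives

$$
\hat h(y)-h(y)=O(r^{d'})\quad\text{for }y=O(r),\qquad \partial_1\hat h(x)=\partial_1h(0)+O(r).
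$$

For $y'=O(r)$, the iteration of Step 2 starts with $t-\psi(y')=O(r)$. Each step replaces this error by $O(r)\,|t-\psi(y')|+O(r^{d'})$. After $d'$ steps, $\hat\psi(y')=\psi(y')+O(r^{d'})$.

Since $F$ is Lipschitz and $d\ge d'$, the procedure in Step 3 receives values of $\tilde F$ with errors $O(r^{d'})$. It returns $z'=O(r^2)$, and then $\hat\psi(z')=O(r^2)$ too. All requested points are $O(r)$. ∎

**Theorem 5.1.** *Let Assumption A hold, and run Algorithm 1 with $\mathcal D=\mathcal E$. Suppose that $x_k$ converges to a strict local minimizer $x^*$ at which $F$ is algebroid. Then the number of function values per iteration stays bounded, and (4.5) holds. Accuracy $\varepsilon$ is thus reached deterministically with $O(\log\log(1/\varepsilon))$ values of $F$, where the constant depends on the problem and the run.*

*Proof.* By Lemma 5.2 and Remark 3.1, some member of $\mathcal E$ is accurate at $x^*$. Proposition 2.2(ii) gives (2.3), so Lemma 4.2 applies. Since there are finitely many restarts, only finitely many members of $\mathcal E$ are used. ∎

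**Remark 5.1.** The algorithm knows neither the defining polynomial nor the growth exponent. It finds a suitable procedure by enumeration, so Theorem 5.1 concerns the number of function values and is not offered as a practical method.

## 6. A lower bound

Theorem 4.1 gives an R-order of at least $2^{1/(2n+2)}$ per evaluation. We now show that an exponent of order $1/n$ is the best possible.

**Theorem 6.1.** *Let $n\ge1$ and $\tau>0$. There is a probability distribution on piecewise smooth maps $f:\mathbb R^n\to\mathbb R^{n+1}$ with the following properties.*

*(i) The Jacobians of all pieces have singular values in $[1,2]$. There is a point $x^*$ with $\tau\le\|f(x^*)\|\le2\tau$ and $F(x)\ge F(x^*)+\frac12\|x-x^*\|^2$ for all $x$.*

*(ii) Let each evaluation return the first active piece in a fixed order. Let $\hat x_N$ be the estimate produced after $N$ evaluations by any deterministic or randomized algorithm. For every $\theta>3^{1/n}$, almost surely,*

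$$
\|\hat x_N-x^*\|\ge\exp(-\theta^N)\quad\text{for all large }N.
$$

*Proof.* Let $\chi$ be smooth, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Let $\Lambda\ge1$ bound $\chi$ and its first three derivatives in absolute value. Put

$$
K_j=\big\lceil e^{\ln^2(j+1)}\big\rceil,\qquad \delta_1=\min\{1,\tau/n\},\qquad \delta_{j+1}=\frac{2^{-j}\delta_j^3}{4\Lambda K_j}.
$$

The recursion gives $\ln(1/\delta_j)=O(3^j)$.

Draw $b_j$ independently and uniformly from $\{2\delta_{j+1},4\delta_{j+1},\dots,2K_j\delta_{j+1}\}$. With $t_0=0$ and $t_j=b_1+\dots+b_j$, define

$$
\varphi(s)=s-\sum_{j\ge1}b_j\,\chi\!\left(\frac{s-t_{j-1}}{\delta_j}\right).
$$

Since $b_j\le2^{-j-1}\delta_j^3/\Lambda$, the series converges in $C^3$, and $\frac12\le\varphi'\le\frac32$.

Let $U_j=(t_{j-1}-\delta_j,\,t_{j-1}+\delta_j)$. Because $(2K_j+1)\delta_{j+1}\le\delta_j/2$, the interval $U_{j+1}$ lies in the middle half of $U_j$. Different choices of $(b_1,\dots,b_j)$ give disjoint intervals $U_{j+1}$. The limit $t_\infty$ lies in the closed middle half of every $U_j$. Hence $\varphi(t_\infty)=0$ and $|t_\infty|\le\delta_1/2$.

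Take independent copies $\varphi_1,\dots,\varphi_n$, let $x^*$ be the vector of their zeros, and put

$$
f(x)=\Big(x,\ \ \tau+\max_{i}|\varphi_i(x_i)|\Big).
$$

Its $2n$ pieces are $(x,\ \tau\pm\varphi_i(x_i))$, and their Jacobians have the stated singular values. Since $\|x^*\|_1\le\tau/2$, the residual has the stated size, and

$$
F(x)-F(x^*)\ge x^{*T}(x-x^*)+\tfrac12\|x-x^*\|^2+\tfrac\tau2\|x-x^*\|_\infty\ge\tfrac12\|x-x^*\|^2.
$$

This proves (i).

For (ii), fix $J$. Condition on the random choices of the algorithm and on all $b_j$ with $j>J$ in all $n$ copies. There remain $\prod_{j\le J}K_j^n$ equally likely problems, and their minimizers are at least $\delta_{J+1}$ apart.

At a given point $s$, the triple $(\varphi(s),\varphi'(s),\varphi''(s))$ has at most $2+JK_J$ possible values:

* If $s\notin U_1$, it equals $(s,1,0)$.
* If $s\in U_h\setminus U_{h+1}$ with $h\le J$, then $s$ and $h$ determine $b_1,\dots,b_{h-1}$. The triple depends in addition only on $b_h$.
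* If $s\in U_{J+1}$, then $s$ determines $b_1,\dots,b_J$, and hence $\varphi$.

An evaluation therefore has at most $2n(2+JK_J)$ possible answers. Each sequence of answers determines one estimate, which is closer than $\delta_{J+1}/2$ to at most one of the minimizers. Removing the conditioning, we obtain

$$
\Pr\big(\|\hat x_N-x^*\|<\delta_{J+1}/2\big)\le\frac{\big(2n(2+JK_J)\big)^N}{\prod_{j\le J}K_j^n}.
$$

Choose $\beta>0$ with $3^{(1+\beta)/n}<\theta$, and put $J=\lceil(1+\beta)N/n\rceil$. The logarithms of the numerator and denominator are $(1+o(1))N\ln^2J$ and $(1+o(1))nJ\ln^2J$. The probabilities are thus summable in $N$. By the Borel–Cantelli lemma, almost surely $\|\hat x_N-x^*\|\ge\delta_{J+1}/2$ for all large $N$. Finally, $\ln(2/\delta_{J+1})=O(3^J)=o(\theta^N)$. ∎

The proof depends on an evaluation revealing only one piece. It does not restrict methods that are given formulas for all pieces.

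## 7. Conclusions

For piecewise smooth least squares problems, quadratic growth alone permits local R-quadratic convergence, with $O(n)$ second-order evaluations per iteration. Concave kinks, tangent kinks and the number of pieces do not affect this count. When an evaluation reveals one piece, the factor $n$ cannot be removed, whereas zero-residual problems with injective Jacobians need only one evaluation per step. For locally Lipschitz algebroid objectives, strict local minimality suffices, and only function values are needed.

These results are asymptotic. We have not bounded the number of iterations before the last restart, and the neighborhood of fast convergence may be very small. The analysis assumes exact arithmetic, and no numerical experiments are reported. Nonisolated minimizers, and quasi-Newton updates for the models in Procedure 1, remain to be studied.
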